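# A Drift-Optimal Gradient Calibration Method for Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner must fit every task it has seen while storing only a few old examples. Lin, Chen, Huang and Ding (2024) proposed Dynamic Gradient Calibration (DGC) for this purpose, and claimed that it converges linearly to the joint optimum of all tasks when the losses are smooth and strongly convex. We show that the claim fails with a finite buffer, and we prove a sharp replacement. A small modification of DGC converges linearly up to a dimension-free error floor governed by the movement of the joint optimum. Let $B$ be the buffer size and $\kappa$ the condition number, and suppose the joint optimum at time $r$ is within $a_r$ of the one at time $t$. For $B$ above an explicit threshold, the floor is

$$O\Big(\frac{(\kappa-1)^2}{B\,t^2}\sum_{r<t}r\,a_r^2\Big).$$

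For every positive nonincreasing sequence $(a_r)$, we prove a matching lower bound for all learners with comparable memory. A second upper bound holds for every buffer size. It implies that one stored example suffices for vanishing error whenever the joint optima converge.

## 1 Introduction

Many models are trained on tasks that arrive one after another, with too little storage to retain them all. Fitting only the newest task can destroy what was learned earlier. This effect, called catastrophic forgetting, is the central difficulty of *continual learning* (CL).

A common remedy is *experience replay* (ER), which trains on the current task together with a reservoir sample of old examples (Vitter, 1985; Chaudhry et al., 2019). Lin et al. (2024) add one stored vector that estimates the gradient of all past data, and use it as SVRG uses a full gradient. Their Theorem 3.3 concerns $L$-smooth, $\gamma$-strongly convex losses. With $\kappa=L/\gamma$ and at least $10\kappa^2$ steps per stage, it asserts that

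$$\mathbb E\|\tilde\theta_{t,s+1}-\theta_t^*\|^2\le 2^{-s}\,\mathbb E\|\tilde\theta_{t,1}-\theta_t^*\|^2. \tag{1}$$

Here $\tilde\theta_{t,s}$ is the parameter at the start of stage $s$ of task $t$, and $\theta_t^*$ minimizes the total loss of the first $t$ tasks.

### 1.1 Main Ideas and Contributions

The buffer size does not appear in (1), so the inequality would let computation replace memory entirely. It is false, as Section 3.1 shows. This leaves the following question.

*How close can a learner with a finite buffer get to the joint optimum, and can gradient calibration reach that accuracy at a linear rate?*

The difficulty is that the iterates are trained on the buffer, so replayed gradients are biased at the iterates. We therefore charge each error to the moment when the buffer changes. At that moment the parameter is already fixed, and the reservoir uses fresh randomness. The errors then form a martingale, and no uniform convergence argument is needed. It remains to control how old errors feed into new ones.

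- First, we prove that a variant of DGC with the same storage satisfies (1) up to an additive floor (Theorem 3.3). The floor involves neither the dimension nor the gradient noise within tasks. A stage uses $O(\kappa\log 2\kappa)$ stochastic steps.
- Second, we show that the feedback is stable for every $B\ge1$. The proof uses a tilted objective whose minimizer stays within a deterministic distance of the learner's target.
- Finally, we prove a lower bound for arbitrary memory-limited learners (Theorem 3.5). Above an explicit buffer threshold, it matches the floor up to an absolute constant, jointly in $B$, $\kappa$, $t$ and every nonincreasing drift profile. Our method does not need to know the profile.

### 1.2 Related Work

Several variance reduction methods handle growing data sets. Streaming SVRG (Frostig et al., 2015) draws fresh samples from one distribution. CSVRG (Mavrothalassitis et al., 2024) tracks the same optima as we do, but may query every past example.

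Adding a linear correction to a subsampled loss is the idea behind DANE (Shamir et al., 2014) and surrogate likelihoods (Jordan et al., 2019). Those methods can recompute the exact global gradient. In CL, related corrections appear in knowledge-adaptation priors (Khan and Swaroop, 2021). Peng et al. (2026) prove statistical recovery guarantees for replay on dependent tasks. Demidovich and Richtárik (2027) study drift in regression, with prediction on the current distribution as the goal.

Memory lower bounds for CL are known for PAC learning (Chen et al., 2022) and for constrained updates in regression (Xu, 2027). We know of no earlier matching bounds in terms of the drift profile of the joint optimum.

Our proofs borrow several tools. The reservoir martingale appears in Ben-Eliezer and Yogev (2020). Summing errors of gradient differences as a martingale is familiar from SARAH (Nguyen et al., 2017), and our potential resembles that of dual averaging (Nesterov, 2009). The lower bound combines smoothed maxima of affine functions (Guzmán and Nemirovski, 2015) with the entropy argument for random access codes (Ambainis et al., 2002).

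## 2 Preliminaries

All norms are Euclidean. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Throughout, each example $z$ has a loss $\ell(z,\cdot):\mathbb R^d\to\mathbb R$ that is $L$-smooth and $\gamma$-strongly convex.

Let $\delta$ be the least constant such that $\nabla\ell(z,\cdot)-\nabla\ell(z',\cdot)$ is $\delta$-Lipschitz for all $z,z'$. By co-coercivity, $\theta\mapsto\nabla\ell(z,\theta)-\frac{L+\gamma}2\theta$ is $\frac{L-\gamma}2$-Lipschitz. Hence $\delta\le L-\gamma$, and

$$\rho:=\frac{\delta^2}{\gamma^2B}\le\frac{(\kappa-1)^2}{B}.$$

### 2.1 The Continual Learning Model

The tasks $\mathcal T_1,\mathcal T_2,\dots$ are arbitrary but fixed in advance. As in Lin et al. (2024), they have a common size $n$. Put

$$F_r=\frac1n\sum_{z\in\mathcal T_r}\ell(z,\cdot),\qquad H_t=\sum_{r\le t}F_r,\qquad\theta_t^*=\arg\min H_t.$$

The task-free setting is covered by treating each incoming batch as a task.

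The buffer stores the first $B$ examples. For $j>B$, the $j$-th example replaces a uniformly chosen stored example with probability $B/j$. Let $\mathcal M_t$ be the buffer after task $t$, and set

$$R_t=\frac{t}{|\mathcal M_t|}\sum_{z\in\mathcal M_t}\ell(z,\cdot),\qquad R_0=0.$$

A *drift profile* at time $t$ is a sequence of positive numbers $a_1,\dots,a_{t-1}$. A stream *obeys* it if $\|\theta_r^*-\theta_t^*\|\le a_r$ for all $r<t$. Define

$$P_k=\sum_{r\le k}r\,a_r^2,\qquad\Lambda=\max\Big\{1,\ \max_{k<t}\frac{P_{k-1}}{k^2a_k^2}\Big\}.$$

The number $\Lambda$ is small unless the profile falls quickly. For $a_r=Ar^{-\nu}$, we have $\Lambda\le\max\{1,\frac1{2-2\nu}\}$ if $0\le\nu<1$, and $\Lambda\le1+\ln t$ if $\nu=1$.

### 2.2 Variance Reduction

Let $\psi$ be an average of convex $L$-smooth functions $\psi_i$, and suppose $\psi$ is $\gamma$-strongly convex. An *SVRG epoch* starts at $\theta^0$ and takes $m$ steps

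$$\theta^{k+1}=\theta^k-\eta\big(\nabla\psi_i(\theta^k)-\nabla\psi_i(\theta^0)+\nabla\psi(\theta^0)\big),$$

each with a fresh uniform index $i$. It returns a uniformly chosen point among $\theta^0,\dots,\theta^{m-1}$.

By Theorem 1 of Johnson and Zhang (2013), for $\eta<1/(2L)$ an epoch multiplies the expected optimality gap by at most

$$\frac1{\gamma\eta(1-2L\eta)m}+\frac{2L\eta}{1-2L\eta}.$$

We use $\eta=1/(10L)$ and $m=\lceil50\kappa\rceil$, which make this factor at most $1/2$.

## 3 The Proposed Method

Section 3.1 explains why (1) fails. Section 3.2 gives the modified method and its guarantee, and Section 3.3 compares it with all other learners.

### 3.1 DGC Revisited

DGC keeps a snapshot $\tilde\theta$ and a vector $\Gamma'$. It samples $z$ from the current task and $\bar z$ from the buffer, and uses the gradient estimate

$$\frac1t\big(\nabla\ell(z,\theta)-\nabla\ell(z,\tilde\theta)+\nabla F_t(\tilde\theta)\big)+\frac{t-1}t\big(\nabla\ell(\bar z,\theta)-\nabla\ell(\bar z,\tilde\theta)+\Gamma'\big).$$

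At the end of a stage, $\Gamma'$ becomes the second bracket and $\tilde\theta$ becomes $\theta$. At the end of the task, $\Gamma'$ becomes $((t-1)\Gamma'+\nabla F_t(\tilde\theta))/t$. The step size prescribed for (1) is $\gamma/(10L)$.

**Proposition 3.1.** *DGC violates (1) on an instance with two tasks and one-dimensional quadratic losses.*

*Proof.* Take $B=1$, $L=1$, $\gamma=1/2$ and initial parameter $0$. Task 1 has the losses $\theta^2/4$ and $\theta^2/2$. Task 2 has two copies of $(\theta-1)^2/2$. Then $\theta_2^*=4/7$.

After task 1 we have $\tilde\theta=\Gamma'=0$, and the buffer holds $\lambda\theta^2/2$ for some $\lambda\in\{1/2,1\}$. Each stage of task 2 preserves $\Gamma'=\lambda\tilde\theta$. The gradient estimate is therefore always $((1+\lambda)\theta-1)/2$, and the iterates converge to $1/(1+\lambda)\in\{2/3,1/2\}$. As $s\to\infty$, the left side of (1) has limit at least $1/196$, while the right side tends to zero. ∎

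The published proof treats a replayed gradient as unbiased given the iterate, although the iterate depends on the buffer.

### 3.2 Calibration on the Whole Buffer

Our variant, DGC⁺, carries the buffer, the parameter and one vector $c_t$ between tasks. It has two levels.

**(1) Within task $t$.** We minimize the $t\gamma$-strongly convex surrogate

$$\Phi_t=F_t+R_{t-1}+\langle c_{t-1},\cdot\rangle,\qquad\hat\theta_t=\arg\min\Phi_t.$$

The function $\Phi_t/t$ is the average, over $(z,\bar z)\in\mathcal T_t\times\mathcal M_{t-1}$, of the convex $L$-smooth functions

$$\tfrac1t\ell(z,\cdot)+\tfrac{t-1}t\ell(\bar z,\cdot)+\tfrac1t\langle c_{t-1},\cdot\rangle,$$

where $\bar z$ is omitted if $t=1$. A *stage* consists of $\lceil\log_2(4\kappa)\rceil$ SVRG epochs on this average. Each epoch makes one pass over the task and the buffer to compute its full gradient.

**(2) From task $t$ to task $t+1$.** Let $\theta_t$ be the trained parameter. Only now do we update the buffer. We choose $c_t$ to preserve the gradient at $\theta_t$:

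$$c_t=\nabla\Phi_t(\theta_t)-\nabla R_t(\theta_t). \tag{2}$$

> **Algorithm 1: DGC⁺.** Input: $\theta_0$, buffer size $B$, number of stages $S$.
>
> Set $\mathcal M_0=\emptyset$ and $c_0=0$. For $t=1,2,\dots$:
> 1. Set $\tilde\theta_{t,1}=\theta_{t-1}$.
> 2. For $s=1,\dots,S$, run one stage on $\Phi_t/t$ from $\tilde\theta_{t,s}$ to obtain $\tilde\theta_{t,s+1}$.
> 3. Output $\theta_t=\tilde\theta_{t,S+1}$ and compute $\nabla\Phi_t(\theta_t)$.
> 4. Pass $\mathcal T_t$ through the reservoir, and set $c_t$ by (2).

The vector $\Gamma'$ of DGC corresponds to $(\nabla R_{t-1}(\tilde\theta)+c_{t-1})/(t-1)$, and (2) is then the transition rule of Lin et al. We make two changes. The vector $\Gamma'$ is refreshed on the whole buffer instead of a minibatch, and the inner loop is standard SVRG. The smaller step count is due to the second change.

Define the error introduced by the $r$-th buffer update as

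$$D_r=Z_r-\langle\nabla Z_r(\theta_r),\cdot\rangle,\qquad\text{where } Z_r=R_r-R_{r-1}-F_r.$$

Equation (2) says that $c_r=c_{r-1}-\nabla Z_r(\theta_r)$. Consequently,

$$\Phi_r+D_r=R_r+\langle c_r,\cdot\rangle,\qquad\Phi_k=H_k+\sum_{r<k}D_r. \tag{3}$$

Let $\mathcal F_r$ be generated by all random choices made before the $r$-th buffer update. Both $\Phi_r$ and $\theta_r$ are $\mathcal F_r$-measurable.

**Lemma 3.2.** *For every $\mathcal F_r$-measurable point $x$, the quantities $D_r(x)$ and $\nabla D_r(x)$ have conditional mean zero given $\mathcal F_r$, and*

$$\mathbb E\big[\|\nabla D_r(x)\|^2\mid\mathcal F_r\big]\le\gamma^2\rho\,r\,\|x-\theta_r\|^2.$$

This lemma leads to our main result.

**Theorem 3.3.** *Suppose $2^S\ge\max\{4,8\sqrt\rho\}$. For all $t\ge2$ and $1\le s\le S$, DGC⁺ satisfies*

$$\mathbb E\|\tilde\theta_{t,s+1}-\theta_t^*\|^2\le2^{-s}\,\mathbb E\|\tilde\theta_{t,1}-\theta_t^*\|^2+5\,\mathcal E_t, \tag{4}$$

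*where $\mathcal E_t=\mathbb E\|\hat\theta_t-\theta_t^*\|^2$. Let the stream obey $(a_r)$, and put*

$$\iota=4^{-S}\|\theta_0-\theta_t^*\|^2,\qquad g_r=\frac{\|\nabla H_r(\theta_t^*)\|}{\gamma r}\le\kappa\|\theta_r^*-\theta_t^*\|.$$

*(a) For every $B\ge1$,*
$$\mathcal E_t\le\frac{21\rho}{t}\Big(\iota+\sum_{r<t}g_r^2\Big).$$

*(b) If $\rho\le1/24$, then*
$$\mathcal E_t\le\frac{13\rho}{t^2}\Big(t^{24\rho}\iota+\sum_{r<t}(t/r)^{24\rho}\,r\,a_r^2\Big).$$

*(c) If $\rho\le1/(48\Lambda)$, then*
$$\mathcal E_t\le\frac{26\rho}{t^2}\Big(\sqrt t\,\iota+\sum_{r<t}r\,a_r^2\Big),$$
*and $\limsup_{S\to\infty}\mathbb E\|\theta_t-\theta_t^*\|^2\le130\rho P_{t-1}/t^2$.*

The proofs are in Appendix A.

**Remark 3.4.** **(1)** If $\delta=0$, part (a) gives $\mathcal E_t=0$. The same holds if $B\ge(t-1)n$, since then $\Phi_t=H_t$. In both cases (4) is exactly (1).

**(2)** Fix any $B\ge1$ and any admissible $S$, and suppose that $\theta_t^*$ converges. Part (a) gives $\mathcal E_t\to0$. By Lemma A.1, the error $\epsilon_t=\|\theta_t-\theta_t^*\|_{L^2}$ satisfies

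$$\epsilon_t\le\tfrac14\big(\epsilon_{t-1}+\|\theta_t^*-\theta_{t-1}^*\|\big)+\tfrac54\sqrt{\mathcal E_t}.$$

Hence $\epsilon_t\to0$.

**(3)** ER has no such property. Take $\ell(z,\theta)=(\theta-z)^2/2$ and let every task be $\{-1,1\}$. The minimizer of the ER objective $F_t+R_{t-1}$ is $(t-1)/t$ times the buffer mean, so its mean squared error tends to $1/B$. For DGC⁺ the floor is zero.

### 3.3 Comparison with All Other CL Methods

Consider a learner that sees one task at a time and has unlimited computation and free access to random bits. It knows $\ell$, $t$ and the drift profile. We say that it has *$M$ bits of memory* if the state it carries between tasks takes at most $2^M$ values. The state need not consist of examples.

**Theorem 3.5.** *Let $0<\gamma<L$, $t\ge2$, $B\ge1$ and $a_1\ge\dots\ge a_{t-1}>0$. Put $n=4\max\{B,\lceil\Lambda(\kappa-1)^2\rceil\}$. For every sufficiently large even $b$, there is an $L$-smooth, $\gamma$-strongly convex loss on $b$-bit examples, in dimension $d=O((n+\log b)\log t)$, with the following property. For every learner with $Bb$ bits of memory, some stream with task size $n$ obeys $(a_r)$ and forces*

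$$\mathbb E\|\theta_t-\theta_t^*\|^2\ge10^{-5}\min\Big\{\frac{(\kappa-1)^2}B,\frac1\Lambda\Big\}\frac1{t^2}\sum_{r<t}r\,a_r^2.$$

In particular, no learner with bounded memory satisfies (1) in general.

Theorem 3.3 is stated in exact arithmetic. A lower bound must count bits, since one real number could encode the entire history. Here $b/d$ can be arbitrarily large, so two vectors of any prescribed precision fit in the space of two examples.

With this convention, the two theorems match for every nonincreasing profile and every $B\ge48\Lambda(\kappa-1)^2$. The optimal dimension-free error is

$$\Theta\Big(\frac{(\kappa-1)^2}{B\,t^2}\sum_{r<t}r\,a_r^2\Big).$$

For $a_r=Ar^{-\nu}$ with $0\le\nu<1$, this is $\Theta_\nu((\kappa-1)^2A^2t^{-2\nu}/B)$, and the threshold on $B$ does not depend on $t$. For $\nu=1$ it is $\Theta((\kappa-1)^2A^2\log t/(Bt^2))$.

## 4 Conclusion

With a finite buffer, gradient calibration converges linearly up to a floor set by the drift of the joint optimum. For nonincreasing profiles and buffers above the stated threshold, no learner improves this floor by more than a constant factor in the worst case. Below the threshold, Theorems 3.3(a) and 3.5 still hold, but they need not match. The lower bound uses dimension at least of order $B\log t$, so better rates may be possible in small dimension. We do not treat nonconvex losses or tasks chosen in response to the learner.

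## A Deferred Proofs

### A.1 The Error of a Buffer Update

*Proof of Lemma 3.2.* Condition on $\mathcal F_r$, and number the examples $z_1,z_2,\dots$ in order of arrival. Let $f$ be a scalar or vector function on examples that is fixed under this conditioning, and let $\omega=\max_{i,j\le rn}\|f(z_i)-f(z_j)\|$.

Write $\Sigma_j$ for the sum of $f$ over the buffer after $z_j$ is processed, and let $Y_j=\max\{1,j/B\}\Sigma_j$. For $(r-1)n<j\le rn$, put

$$\zeta_j=Y_j-Y_{j-1}-f(z_j).$$

If $j\le B$, then $\zeta_j=0$. Otherwise $\Sigma_j=\Sigma_{j-1}+I_j(f(z_j)-f(z'))$, where $I_j$ is Bernoulli with mean $B/j$ and $z'$ is an independent uniform buffer element. Given all earlier choices, $\Sigma_j$ has mean

$$\frac{j-1}j\Sigma_{j-1}+\frac Bjf(z_j)$$

and variance at most $(B/j)\omega^2$. Thus the $\zeta_j$ are martingale differences with conditional second moment at most $j\omega^2/B$. It follows that $\frac1n\sum_j\zeta_j$ has mean zero and second moment at most $r\omega^2/B$.

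For $f(z)=\ell(z,x)-\langle\nabla\ell(z,\theta_r),x\rangle$, this average is $D_r(x)$. For $f(z)=\nabla\ell(z,x)-\nabla\ell(z,\theta_r)$, it is $\nabla D_r(x)$, and $\omega\le\delta\|x-\theta_r\|$. ∎

### A.2 The Upper Bound

Fix $t$ and write $u=\theta_t^*$ and $q=2^{-S}$. Thus $q\le1/4$ and $q\sqrt\rho\le1/8$. We prove three lemmas and then combine them.

**Lemma A.1.** *For every task $r$, every $s\le S$ and every random point $y$,*

$$\|\tilde\theta_{r,s+1}-y\|_{L^2}\le2^{-s}\|\theta_{r-1}-y\|_{L^2}+(1+2^{-s})\|\hat\theta_r-y\|_{L^2}.$$

*Proof.* Given everything before a stage, $\Phi_r/r$ is a fixed finite average. By Section 2.2, the stage multiplies its expected gap by at most $1/(4\kappa)$. The gap lies between $\gamma/2$ and $L/2$ times the squared distance to $\hat\theta_r$. So each stage multiplies the expected squared distance by at most $1/4$, which gives

$$\|\tilde\theta_{r,s+1}-\hat\theta_r\|_{L^2}\le2^{-s}\|\theta_{r-1}-\hat\theta_r\|_{L^2}.$$

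Apply the triangle inequality twice. ∎

For part (a), we tilt the surrogates. For $1\le r\le t$, let

$$\Psi_r=\Phi_r-\langle\nabla H_r(u),\cdot\rangle,\qquad y_r=\arg\min\Psi_r.$$

Then $y_1=u$, $y_t=\hat\theta_t$, and $y_r$ is $\mathcal F_r$-measurable. Since $\nabla\Phi_r(y_r)=\nabla H_r(u)$, strong convexity gives

$$\|y_r-\hat\theta_r\|\le g_r \tag{5}$$

for every outcome. Set $y_0=u$, and define

$$\Delta_r=y_{r+1}-y_r,\qquad W=\sum_{r=1}^{t-1}\mathbb E\|\theta_r-y_r\|^2.$$

**Lemma A.2.** $\displaystyle\frac t2\,\mathcal E_t+\frac14\sum_{r=1}^{t-1}\mathbb E\|\Delta_r\|^2\le\rho W.$

*Proof.* Let $V_r=\Psi_r(u)-\Psi_r(y_r)$ and $\Psi_r^+=\Psi_r+D_r$. By (3), $\Psi_r^+$ is $R_r$ plus a linear function, so it is $r\gamma$-strongly convex. Also

$$\Psi_{r+1}-\Psi_r^+=F_{r+1}-\langle\nabla F_{r+1}(u),\cdot\rangle.$$

The right side is minimized at $u$, and therefore

$$V_{r+1}\le\Psi_r^+(u)-\Psi_r^+(y_{r+1}).$$

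We have $\nabla\Psi_r^+(y_r)=\nabla D_r(y_r)$. Strong convexity and Young's inequality give

$$\Psi_r^+(y_{r+1})\ge\Psi_r^+(y_r)-\frac{\|\nabla D_r(y_r)\|^2}{\gamma r}+\frac{\gamma r}4\|\Delta_r\|^2.$$

Combining the last two displays,

$$V_{r+1}+\frac{\gamma r}4\|\Delta_r\|^2\le V_r+D_r(u)-D_r(y_r)+\frac{\|\nabla D_r(y_r)\|^2}{\gamma r}.$$

By Lemma 3.2, the right side has expectation at most $\mathbb EV_r+\gamma\rho\,\mathbb E\|\theta_r-y_r\|^2$. Sum over $1\le r<t$, and use $V_1=0$ and $V_t\ge\frac{\gamma t}2\|\hat\theta_t-u\|^2$. ∎

For parts (b) and (c), define $x_r=\|\theta_r-u\|_{L^2}$ and $Q_k=\sum_{r=1}^kr\,x_r^2$.

**Lemma A.3.** *We have $\mathcal E_t\le\rho Q_{t-1}/t^2$. If $\rho\le1/24$, then for $1\le k<t$,*

$$Q_k\le12\iota+13P_k+24\rho\sum_{r=2}^k\frac{Q_{r-1}}r.$$

*Proof.* By (3), $\nabla\Phi_k(\theta_k^*)=\sum_{r<k}\nabla D_r(\theta_k^*)$. The point $\theta_k^*$ is deterministic, so Lemma 3.2 shows that the summands are martingale differences. Strong convexity of $\Phi_k$ now gives

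$$k^2\mathcal E_k\le\rho\sum_{r<k}r\,\mathbb E\|\theta_r-\theta_k^*\|^2.$$

For $k=t$ this is the first claim. For $k<t$, use $\mathbb E\|\theta_r-\theta_k^*\|^2\le2x_r^2+2a_k^2$ to obtain

$$k\,\mathcal E_k\le\frac{2\rho Q_{k-1}}k+\rho\,k\,a_k^2. \tag{6}$$

Lemma A.1 with $y=u$ gives $x_r\le qx_{r-1}+\frac54(a_r+\sqrt{\mathcal E_r})$. Since $\sum_{r\le k}r\,x_{r-1}^2\le x_0^2+2Q_k$, Minkowski's inequality with weights $r$ yields

$$(1-\sqrt2\,q)\sqrt{Q_k}\le\sqrt\iota+\frac54\sqrt{P_k}+\frac54\Big(\sum_{r\le k}r\,\mathcal E_r\Big)^{1/2}.$$

As $1-\sqrt2\,q\ge5/8$, we get $Q_k\le12(\iota+P_k+\sum_{r\le k}r\,\mathcal E_r)$. Substitute (6) and use $12(1+\rho)\le13$. ∎

**Proof of Theorem 3.3.** Apply Lemma A.1 with $r=t$ and $y=u$, and square. For $s\ge1$ we have $2\cdot4^{-s}\le2^{-s}$ and $2(1+2^{-s})^2\le5$, which proves (4).

*Part (a).* Lemma A.1 with $y=y_r$, together with (5), gives

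$$\|\theta_r-y_r\|_{L^2}\le q\|\theta_{r-1}-y_{r-1}\|_{L^2}+q\|\Delta_{r-1}\|_{L^2}+\tfrac54g_r.$$

Take the Euclidean norm over $1\le r<t$. Using $\Delta_0=0$ and Lemma A.2,

$$\sqrt W\le\sqrt\iota+(q+2q\sqrt\rho)\sqrt W+\frac54\Big(\sum_{r<t}g_r^2\Big)^{1/2}.$$

The coefficient $q+2q\sqrt\rho$ is at most $1/2$. Rearranging and applying Cauchy–Schwarz gives $W\le\frac{41}4(\iota+\sum_{r<t}g_r^2)$. Lemma A.2 also gives $\mathcal E_t\le2\rho W/t$, and (a) follows.

*Part (b).* Define

$$U_k=12\iota+24\rho\sum_{r=2}^k\frac{U_{r-1}}r,\qquad U_k'=13P_k+24\rho\sum_{r=2}^k\frac{U'_{r-1}}r.$$

Lemma A.3 and induction show that $Q_k\le U_k+U_k'$. For $k\ge2$,

$$U_k=(1+24\rho/k)U_{k-1},\qquad U_k'=(1+24\rho/k)U'_{k-1}+13k\,a_k^2.$$

Since $\prod_{i=r+1}^k(1+24\rho/i)\le(k/r)^{24\rho}$, we obtain

$$U_k\le12\,k^{24\rho}\iota,\qquad U_k'\le13\sum_{r\le k}(k/r)^{24\rho}\,r\,a_r^2.$$

Now use $\mathcal E_t\le\rho Q_{t-1}/t^2$.

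*Part (c).* The definition of $\Lambda$ gives $\sum_{r=2}^kP_{r-1}/r\le\Lambda P_k$. If $U_r'\le26P_r$ for all $r<k$, then

$$U_k'\le13P_k+24\rho\cdot26\Lambda P_k\le26P_k.$$

By induction, and because $24\rho\le1/2$, we have $Q_{t-1}\le12\sqrt t\,\iota+26P_{t-1}$. This proves the bound on $\mathcal E_t$.

As $S\to\infty$, we have $\iota\to0$, and $\mathbb E\|\tilde\theta_{t,1}-u\|^2\le Q_{t-1}$ stays bounded. The last claim follows from (4) with $s=S$. ∎

### A.3 The Lower Bound

Each example will hide a string of signs in its loss. A later task moves the optimum to a point where one position of that string determines the gradient. We repeat this at every dyadic time scale, in orthogonal blocks.

Put $\beta=L-\gamma$, $N=b/2$ and $d_0=\lceil16\ln N\rceil$. Fix unit vectors $w_1,\dots,w_N\in\mathbb R^{d_0}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, since by Hoeffding's inequality each pair fails with probability at most $e^{-d_0/8}\le N^{-2}$. Let $\mathbf e_i$ denote the $i$-th basis vector of $\mathbb R^n$.

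**Lemma A.4.** *For $\alpha\ge0$, $i\in[n]$ and $\sigma\in\{\pm1\}^N$, there is a convex $\beta$-smooth function $h=h_{\alpha,i,\sigma}$ on $\mathbb R^{d_0}\times\mathbb R^n$ such that $\nabla h(0)=0$ and*

$$\nabla h(\alpha w_j,p)=\frac{\beta\alpha}8\,(w_j,\sigma_j\mathbf e_i)\qquad\text{whenever }j\in[N]\text{ and }|p_i|\le\alpha/16.$$

*Proof.* Define

$$\phi(v,p)=\frac{\beta\alpha}8\max\Big\{0,\ \max_j\big(\langle w_j,v\rangle+\sigma_jp_i-\alpha/2\big)\Big\},$$

and let $h(x)=\min_y\{\phi(y)+\frac\beta2\|x-y\|^2\}$ be its Moreau envelope. Then $h$ is convex and $\beta$-smooth, and $\nabla h(x)=\xi$ exactly when $\xi\in\partial\phi(x-\xi/\beta)$. The origin minimizes $\phi$, so $\nabla h(0)=0$.

Take $x=(\alpha w_j,p)$ and let $\xi$ be the claimed gradient. Then $x-\xi/\beta=(\frac78\alpha w_j,p')$ with $|p_i'|\le3\alpha/16$. At this point the $j$-th affine expression is at least $3\alpha/16$, and every other one is at most $2\alpha/16$. Hence $\xi\in\partial\phi(x-\xi/\beta)$. ∎

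**Proof of Theorem 3.5.** Set $\tau=(\kappa-1)/(8\sqrt n)$. The choice of $n$ gives

$$\frac1{512}\min\Big\{\frac{(\kappa-1)^2}B,\frac1\Lambda\Big\}\le\tau^2\le\frac1{256\Lambda}. \tag{7}$$

For the left inequality, note that if $\lceil\Lambda(\kappa-1)^2\rceil>B\ge1$, then this ceiling is at most $2\Lambda(\kappa-1)^2$.

*Step 1: the stream.* Let $K=\lceil\log_2t\rceil$, $t_0=0$ and $t_k=2^{k-1}$ for $k\ge1$, so that $t_K<t\le t_{K+1}$. For $k\in[K]$, *phase $k$* consists of the tasks $t_{k-1}<r\le t_k$. Its length is $l_k=t_k-t_{k-1}\ge t_k/2$. With the convention $a_{t_{K+1}}=0$, define $\alpha_k\ge0$ by

$$\alpha_k^2=\tfrac12\big(a_{t_k}^2-a_{t_{k+1}}^2\big).$$

Draw matrices $X^k\in\{\pm1\}^{n\times N}$ and indices $J_k\in[N]$, all independent and uniform. The parameter has $K$ blocks of the form $x=(v,p)\in\mathbb R^{d_0}\times\mathbb R^n$, so $d=K(d_0+n)$. The loss of example $i$ of task $r$ is a sum over blocks. Block $k$ contributes $\frac\gamma2\|x\|^2$ plus

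$$\begin{cases}0,&r\le t_{k-1},\\ h_{\alpha_k,i,X^k_{i\cdot}}(x),&t_{k-1}<r\le t_k,\\ -\alpha_k(r\gamma+l_k\beta/8)\langle w_{J_k},v\rangle,&r=t_k+1,\\ -\alpha_k\gamma\langle w_{J_k},v\rangle,&r>t_k+1.\end{cases}$$

Every such loss is $L$-smooth and $\gamma$-strongly convex.

An example is encoded by $r$, $i$, at most one matrix row, and the indices $J_k$ with $t_k<r$. This takes at most

$$N+\lceil\log_2t\rceil+\lceil\log_2n\rceil+K\lceil\log_2N\rceil$$

bits, which is at most $b$ when $b$ is large. Unused bits are zero, and invalid strings get the loss $\frac\gamma2\|\theta\|^2$. Thus $\ell$ is one fixed function. Tasks up to $t_k$ do not depend on $J_k$, and tasks after $t_k$ do not depend on $X^k$.

*Step 2: the optima.* If $r\le t_k$, block $k$ of $\theta_r^*$ is zero. If $r>t_k$, block $k$ of $H_r$ is

$$\frac{r\gamma}2\|x\|^2+\frac{l_k}n\sum_{i=1}^nh_{\alpha_k,i,X^k_{i\cdot}}(x)-\alpha_k\Big(r\gamma+\frac{l_k\beta}8\Big)\langle w_{J_k},v\rangle.$$

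Its minimizer is $(\alpha_kw_{J_k},p_{k,r})$, where

$$p_{k,r}=-\frac{\tau l_k\alpha_k}{r\sqrt n}\,X^k_{\cdot J_k}. \tag{8}$$

Indeed, $\|p_{k,r}\|=\tau l_k\alpha_k/r\le\alpha_k/16$ by (7). So Lemma A.4 applies, and it shows that the gradient vanishes at this point.

*Step 3: the drift.* Fix $r<t$. By telescoping and monotonicity of the profile, the blocks with $t_k\ge r$ contribute at most

$$(1+\tau^2)\sum_{k:\,t_k\ge r}\alpha_k^2\le\tfrac12(1+\tau^2)a_r^2$$

to $\|\theta_r^*-\theta_t^*\|^2$.

Each of the $l_k$ indices $j$ in phase $k$ satisfies $j\ge l_k$ and $a_j\ge a_{t_k}$. Hence $l_k^2\alpha_k^2\le\frac12\sum_{j\text{ in phase }k}j\,a_j^2$. By (8), the blocks with $t_k<r$ contribute at most

$$\frac{\tau^2}{r^2}\sum_{k:\,t_k<r}l_k^2\alpha_k^2\le\frac{\tau^2P_{r-1}}{2r^2}\le\tfrac12\tau^2\Lambda a_r^2.$$

By (7), the total is at most $a_r^2$. So every realization of the stream obeys the profile.

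*Step 4: the error in one block.* Fix $k$. Condition on the learner's random bits and on $(X^{k'},J_{k'})$ for all $k'\ne k$. The state $Y$ after task $t_k$ is then a function of $X=X^k$, and the final output is a function of $(Y,J_k)$.

Let $\hat p(Y,j)$ be the $p$-part of block $k$ of the output when $J_k=j$. Guess that $X_{ij}=-1$ if $\hat p_i(Y,j)\ge0$, and that $X_{ij}=1$ otherwise. Let $\pi_{ij}$ be the probability that this guess is wrong, and let $\bar\pi$ be the average of the $\pi_{ij}$.

Write $\mathsf H$ for entropy in bits and $\mathsf h$ for the binary entropy function. Since $nN\ge2Bb$, subadditivity, Fano's inequality and concavity give

$$\frac{nN}2\le nN-Bb\le\mathsf H(X\mid Y)\le\sum_{i,j}\mathsf h(\pi_{ij})\le nN\,\mathsf h(\bar\pi).$$

As $\mathsf h(1/10)<1/2$, we get $\bar\pi\ge1/10$.

By (8), each wrong guess in column $J_k$ costs squared error at least $\tau^2l_k^2\alpha_k^2/(t^2n)$. The index $J_k$ is uniform and independent of $X$, so this column has $n\bar\pi$ wrong guesses in expectation. The expected squared error in block $k$ is therefore at least $\tau^2l_k^2\alpha_k^2/(10t^2)$. The same bound holds after removing the conditioning.

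*Step 5: summing the blocks.* Summation by parts gives

$$\sum_kl_k^2\alpha_k^2\ge\frac14\sum_kt_k^2\alpha_k^2=\frac18\sum_k(t_k^2-t_{k-1}^2)\,a_{t_k}^2\ge\frac3{32}\sum_kt_k^2a_{t_k}^2\ge\frac{P_{t-1}}{16}.$$

The last step uses monotonicity of the profile and $\sum_{r=t_k}^{2t_k-1}r\le\frac32t_k^2$.

The expected squared error on the random stream is thus at least $\tau^2P_{t-1}/(160t^2)$, and some fixed stream forces at least this much. The theorem follows from (7), since $160\cdot512<10^5$. ∎
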